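# Sharp Limits on Non-Self-Crossing Dubins Paths on a Sphere with Free Terminal Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dubins vehicle with minimum turning radius $r$ must travel on the unit sphere from a given configuration to a given location. Kumar, Darbha, Manyam and Casbeer showed that for $r\le\sqrt3/2$ the shortest path is of type $CG$ or $CC$, possibly degenerate. Such a path never meets itself. This article determines how far any list of paths with that property can be extended. Every location can be attained without a self-crossing if and only if $r\le\sqrt{7/8}$, and three segments then suffice. For larger $r$, the unattainable locations form two explicit convex sets, whatever the length or shape of the path. The least number of self-crossings needed to get farther than $2n\arccos r$ from the initial great circle is shown to be exactly $\lfloor (n-1)^2/4\rfloor$, for integers $n\ge1$ with $2(n+1)\arccos r<\pi/2$. As $r\to1$, the number needed for the worst location is asymptotic to $\pi^2/(128(1-r))$.

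## I. Introduction

A vehicle that moves forward at unit speed with bounded curvature is called a Dubins vehicle [1]. When the vehicle lays a cable or deposits material behind it, its path may also be required not to meet itself. In the plane, with the final heading free, this requirement costs nothing, since a shortest path is a tight turn followed by a straight segment or an opposite turn [2].

On the unit sphere, let $C=L,R$ denote a tight left or right turn of radius $r<1$, and let $G$ denote a great circular arc. Shortest paths between two configurations were classified for $r=1/\sqrt2$ in [3], for $r\le1/2$ in [4], and for $r\le\sqrt3/2$ in [5]; see also [6]. For free terminal orientation, the types $CG$ and $CC$ were shown to suffice for $r\le1/2$ in [7] and for $r\le\sqrt3/2$ in [8]. For larger $r$, every location remains attainable [9], and the number of switchings of time-optimal trajectories on $SO(3)$ is estimated in [10].

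The candidate paths of [8] are all simple, that is, free of self-crossings. It is natural to ask whether a longer list of simple paths could serve for every $r$. Bounds on switchings do not decide this, because a simple path can spiral for an arbitrarily long time and switch arbitrarily often. To the author's knowledge, the question has not been studied. The contributions of this article are the following.

1. Simple paths attain every location exactly when $r\le\sqrt{7/8}\approx0.935$. Beyond this radius no list of simple paths suffices, even if optimality is abandoned.
2. The set attained by simple paths is found for every $r$. As $r\to1$, its farthest distance from the initial great circle is asymptotic to $(1+\sqrt{17})\arccos r$.
3. A lower bound on the number of self-crossings is proved for arbitrary admissible paths. It is exact for an explicit range of latitudes, and it gives the sharp worst-case growth as $r\to1$.

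For example, at $r=0.999$ a simple path stays within $13.2^\circ$ of the initial great circle, and any path to a pole of that circle has at least $56$ crossings.

The idea of testing whether a tangent disc contains points of the curve comes from planar work: Schwarz's theorem as discussed in [11], the Pestov–Ionin theorem [12], and the reachability analysis in [13]. Parallel curves on the sphere, such as the curves of turning centers below, are used in [14]. The chains of half turns in Section III are modeled on the abnormal candidates of [8, Proposition 6]; see also [10].

## II. Model and Locations Attainable by Simple Paths

The Sabban frame model of [4], [8] is used. Set
$$\delta=\arccos r,\qquad \sigma=\sin\delta,\qquad \rho=\tfrac{\pi}{2}-\delta .$$
The location $X$, heading $T$ and normal $N=X\times T$ satisfy
$$X'=T,\qquad T'=-X+uN,\qquad N'=-uT,\tag{1}$$
where $u$ is measurable and $|u|\le\tan\delta$. The initial frame $(X_0,T_0,N_0)$ is the identity. A subscript on a segment, as in $L_\alpha$, denotes its arc angle.

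A *crossing* is a pair $s<t$ with $X(s)=X(t)$. A path is *simple* if it has no crossing. Spherical distance is denoted by $d$, and $D(Z,\theta)$ is the open disc with center $Z$ and radius $\theta$. The *latitude* of $P$ is $\arcsin(P\cdot N_0)$. The counterclockwise *longitude* $\tau$ of the vehicle about a point $Z$ satisfies
$$\tau'=\frac{Z\cdot N}{1-(Z\cdot X)^2}.\tag{2}$$

Define
$$a=\sigma X+rN,\qquad b=-\sigma X+rN .$$
The points $X,a,N,b$ lie in this order on a great circle, with successive gaps $\rho,\delta,\delta$. An $L$ segment rotates the frame counterclockwise about $a$, and an $R$ segment rotates it counterclockwise about $b$. These segments run along the boundaries of the *left disc* $D(a,\rho)$ and the *right disc* $D(-b,\rho)$, whose closures meet only at $X$. From (1),
$$a'=(\sigma-ru)T,\qquad b'=-(\sigma+ru)T,\qquad \sigma\pm ru\ge0.\tag{3}$$

Reflection in the initial great circle exchanges left and right. Reversing a path and then reflecting it preserves left and right. Hence statements about $a$ and $b$ can be applied backward in time, with $T$ replaced by $-T$.

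**Lemma 1.** *Fix a point $Z$ and let $y=Z\cdot T$.*

*(i) On an interval where $y\ge0$, $d(Z,a)$ is nonincreasing and $d(Z,b)$ is nondecreasing. The reverse holds where $y\le0$. In either case, any two values of $d(Z,N)$ on the interval differ by at most $2\delta$.*

*(ii) Suppose $y(s)=0$ and $|Z\cdot N(s)|<r$. Then $y$ is strictly decreasing near $s$ if $Z\cdot X(s)>0$, and strictly increasing near $s$ otherwise.*

*Proof.* The monotonicity follows from (3). The bound $2\delta$ follows from the triangle inequality, since $d(N,a)=d(N,b)=\delta$. In (ii), $|Z\cdot X|>\sigma>|u\,Z\cdot N|$ near $s$, and $y'=-Z\cdot X+u\,Z\cdot N$. ∎

Longitudes about $a_0=a(0)$ will be measured from $X_0$, so that $b_0=b(0)$ has longitude $\pi$. Suppose $d(Q,a_0)=\rho$ and $d(Z,a_0)=e\in(0,\pi)$, and let the longitudes of $Q$ and $Z$ differ by $\theta$. Then $Q\cdot Z=\sigma\cos e+r\sin e\cos\theta$. Therefore
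$$d(Q,Z)\ge\rho\iff\cos\theta\le\tan\delta\,\tan(e/2),\tag{4}$$
and equality holds on one side exactly when it holds on the other.

For $r>\sqrt3/2$, that is, $\delta<\pi/6$, let $c(\alpha)$ be the value of $a$ at the end of $L_\alpha R_\pi$. It lies at distance $4\delta$ from $a_0$ and has longitude $\pi+\alpha$. Put
$$\alpha_*=\arccos(-\tan\delta\tan2\delta)\in(\pi/2,\pi).$$
By (4), the circle of radius $\rho$ about $c(\alpha_*)$ passes through $X_0$. Define the convex set
$$W=D\!\left(b_0,\tfrac\pi2-3\delta\right)\cap\bigcap_{0\le\alpha<\alpha_*}D(c(\alpha),\rho).\tag{5}$$
It is contained in the initial left disc. Let $W'$ be its reflection in the initial great circle. For $r\le\sqrt3/2$, set $W=W'=\emptyset$.

**Theorem 2.** *Let $0<r<1$.*

*(i) A location is attained by a simple path if and only if it lies outside $W\cup W'$. The path can then be chosen of type $CG$ or $CCC$, possibly degenerate.*

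*(ii) The set $W$ is empty for $r\le\sqrt{7/8}$ and has nonempty interior for $r>\sqrt{7/8}$.*

*(iii) Let $H=\delta+\arccos\big(r(8r^2-7)\big)$. If $H<\pi/2$, the supremum of the latitudes attained by simple paths is $H$. As $\delta\to0$, $H=(1+\sqrt{17})\delta+O(\delta^3)$.*

**Theorem 3.** *(i) Let $n\ge1$ be an integer with $2(n+1)\delta<\pi/2$. Every path that attains a latitude greater than $2n\delta$ has at least $\lfloor(n-1)^2/4\rfloor$ crossings. Some path with exactly this many crossings attains a latitude greater than $(2n+1)\delta$.*

*(ii) Let $\delta\le\pi/12$, let $P$ have latitude $\pm h$ with $h\ge0$, and put $x=h/(2\delta)$. The least number $\chi(P)$ of crossings of a path to $P$ satisfies*
$$\left\lfloor\frac{\max(x-3,0)^2}{4}\right\rfloor\le\chi(P)\le\frac{(x+3)^2}{4}.$$
*Consequently, as $r\to1$,*
$$\max_P\chi(P)=\frac{\pi^2}{128(1-r)}+O\big((1-r)^{-1/2}\big).$$

Theorem 3 is proved in Section III. The two directions of Theorem 2 are treated below.

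### A. Attainable locations

**Lemma 4.** *Every $P\notin W\cup W'$ is attained by a simple path of type $CG$ or $CCC$, possibly degenerate.*

*Proof.* By reflection, assume $P\cdot N_0\ge0$. Then $P\cdot a_0\ge-\sigma$.

*Case 1: $d(P,a_0)\ge\rho$.* Here $|P\cdot a_0|\le\sigma$. For every $r\in(0,1)$, such a location is attained by an $LG$ path whose $L$ angle is less than $2\pi$ and whose $G$ angle is at most $\pi$ [8, Lemmas 13 and 14]. The two circles meet only at the junction, so the path is simple.

*Case 2: $d(P,a_0)<\rho$ and $e:=d(P,b_0)\ge\pi/2-3\delta$.* During a full right turn, $a$ traverses the circle of radius $2\delta$ about $b_0$. Its greatest distance from $P$ is $\min(e+2\delta,\,2\pi-e-2\delta)$. The first term is at least $\rho$. The second exceeds $3\rho$, because $e<\rho+2\delta$. Hence $d(P,a)=\rho$ at some point of the turn, and $P$ is attained by $R_\alpha L_\beta$ with $\alpha,\beta<2\pi$. This path is simple for the same reason as in Case 1.

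*Case 3: $d(P,b_0)<\pi/2-3\delta$.* Then $\delta<\pi/6$ and $d(P,c(0))<\rho$. Since $P\notin W$, continuity gives $\alpha<\alpha_*$ with $d(P,c(\alpha))=\rho$. Thus $P$ is attained by $L_\alpha R_\pi L_\beta$ with $\beta<2\pi$.

Consecutive circles meet only at their junctions. By (4), the third circle meets the first at the longitudes $\alpha+\alpha_*$ and $2\pi+\alpha-\alpha_*$. Both lie in $(\alpha,2\pi)$, so the third circle misses the first segment. ∎

**Lemma 5.** *Theorem 2(ii) holds.*

*Proof.* Assume $\delta<\pi/6$. The cosine rule gives
$$b_0\cdot c(\alpha_*)=\cos2\delta\cos4\delta+\sin2\delta\sin4\delta\cos\alpha_*=1-10\sigma^2+8\sigma^4 .$$
Since $\cos4\delta=1-8\sigma^2+8\sigma^4$,
$$b_0\cdot c(\alpha_*)-\cos(\pi-4\delta)=2r^2(8r^2-7).\tag{6}$$
If $W$ contains a point, then $d(b_0,c(\alpha_*))<(\pi/2-3\delta)+\rho=\pi-4\delta$. By (6), $r^2>7/8$.

Conversely, let $r^2>7/8$. By (6), the geodesic segment from $b_0$ to $c(\alpha_*)$ contains a point $P$ with
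$$d(P,b_0)<\pi/2-3\delta,\qquad d(P,c(\alpha_*))<\rho .$$
The first inequality also gives $d(P,c(0))<\rho$.

The longitude of $P$ is $\pi+\alpha_P$ for some $\alpha_P\in[0,\alpha_*]$. The distance $d(P,c(\alpha))$ increases with $|\alpha-\alpha_P|$, so its maximum on $[0,\alpha_*]$ occurs at an endpoint and is less than $\rho$. Hence $P$ is an interior point of $W$. ∎

### B. Unattainable locations

To arrive at a point of its initial left disc, the vehicle must first move that disc off the point. The following lemma restricts how a simple path can do so.

**Lemma 6.** *Let $r>\sqrt{7/8}$, and let a simple path end at $P\in D(a_0,\rho)$. Let $t$ be the first time at which $d(P,a(t))=\rho$, and put $Z=a(t)$. Then $d(Z,X_0)>\rho$ and $d(Z,a_0)\le4\delta$. If $Z\cdot T_0>0$, then also $d(Z,b_0)\le2\delta$.*

The time $t$ exists because $d(P,a)=\rho$ at the end of the path. The lemma is proved in Section IV.

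*Proof of Theorem 2.* In view of Lemmas 4 and 5, parts (i) and (ii) follow once it is shown that no simple path ends in $W$. Suppose one ends at $P\in W$. Then $r>\sqrt{7/8}$, and Lemma 6 supplies $Z$ with $d(P,Z)=\rho$.

If $Z\cdot T_0>0$, then $d(P,Z)<(\pi/2-3\delta)+2\delta=\rho$, a contradiction.

Otherwise, $Z$ has longitude $\pi+\alpha$ with $\alpha\in[0,\pi]$, and $0<d(Z,a_0)\le4\delta$. Applying (4) with $Q=X_0$ gives $-\cos\alpha<\tan\delta\tan2\delta$, so $\alpha<\alpha_*$. The point $Z$ lies on the geodesic segment from $a_0$ to $c(\alpha)$. Both ends of this segment belong to the convex disc $D(P,\rho)$, so again $d(P,Z)<\rho$.

For (iii), the condition $H<\pi/2$ implies $r^2>7/8$. One has
$$N_0\cdot c(\alpha)=r\cos4\delta+\sigma\sin4\delta\cos\alpha,$$
which equals $r(8r^2-7)$ at $\alpha_*$. Thus $d(N_0,c(\alpha))$ increases strictly from $3\delta$ to $H-\delta$ on $[0,\alpha_*]$. In particular, $H>4\delta$. The triangle inequality now places every point of latitude at least $H$ in $W$.

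On the other hand, the simple paths in Case 3 of Lemma 4 attain the latitude $\delta+d(N_0,c(\alpha))$ for every $\alpha<\alpha_*$. These values tend to $H$. The expansion of $H$ follows from $r(8r^2-7)=1-\frac{17}{2}\delta^2+O(\delta^4)$. ∎

## III. Number of Unavoidable Crossings

The lower bound in Theorem 3 comes from showing that the vehicle must set alternating northern and southern latitude records. Each record is compared with the earlier passages through the same meridian.

**Lemma 7.** *If $n\ge1$ and $2(n+1)\delta<\pi/2$, every path that attains a latitude greater than $2n\delta$ has at least $\lfloor(n-1)^2/4\rfloor$ crossings.*

*Proof.* Choose an attained latitude $h$ with $2n\delta<h\le\pi/2-2\delta$. Among the pairs $s<t$ with $|X(t)\cdot N(s)|\ge\sin h$, choose one that minimizes $t-s$. It suffices to count crossings on this subpath.

After a rotation and possibly a reflection, the subpath is defined on $[0,\ell]$, starts at the identity frame, and ends at latitude $h$. By minimality,
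$$|X(t)\cdot N(s)|\le\sin h<r\qquad(0\le s\le t\le\ell).\tag{7}$$
Its latitude $\lambda(t)$ satisfies $|\lambda(t)|<h$ for $t<\ell$.

*Step 1: the longitude $\tau$ about $N_0$ is strictly increasing.* By (2), it suffices to show that $N_0\cdot N>0$. Suppose this quantity first vanishes at $t$. Then $N_0\cdot T(t)\ne0$, since the vehicle is not at a pole.

Let $s<t$ be the last earlier zero of $N_0\cdot T$; there is one at time $0$. At $s$, one has $d(N_0,N(s))=|\lambda(s)|<h$. Lemma 1(i) gives $d(N_0,N(t))<h+2\delta\le\pi/2$, a contradiction. The subpath is therefore a graph $\lambda=f(\tau)$, with $\tau(0)=0$.

*Step 2: if $k\ge1$ is an integer and $\tau(t)\le k\pi$, then $|\lambda(t)|\le2k\delta$.* By (7), the complex number
$$X(t)\cdot X(s)+\mathrm i\,X(t)\cdot T(s)$$
is nonzero on the triangle $0\le s\le t\le\ell$. It has a continuous argument $\vartheta(s,t)$ that vanishes on the diagonal, and $\vartheta(0,t)=\tau(t)$.

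Fix $t$ and put $Z=X(t)$. The zeros of $Z\cdot T(s)$ are the values of $s$ at which $\vartheta$ is a multiple of $\pi$. By (7) and Lemma 1(ii), $\vartheta$ crosses each such value upward as $s$ decreases.

Hence, if $\tau(t)\le k\pi$, the interval $[0,t]$ splits into at most $k$ intervals on which $Z\cdot T$ does not change sign. On each of them, $d(Z,N)$ changes by at most $2\delta$. Its values at $t$ and $0$ are $\pi/2$ and $\pi/2-\lambda(t)$, which proves the claim.

*Step 3: the records alternate.* Consider a maximal interval on which $N_0\cdot T>0$. If it begins at $s$, then $d(N_0,a(s))=|\delta-\lambda(s)|$. By Lemma 1(i) and $d(X,a)=\rho$, every $t$ in the interval satisfies
$$\lambda(s)<\lambda(t)\le\delta+|\delta-\lambda(s)| .$$
This forces $\lambda(s)<\delta$, and so $\lambda(t)+\lambda(s)\le2\delta$. Together with the reflected statement, it follows that
$$\Big|\max_{[0,t]}\lambda+\min_{[0,t]}\lambda\Big|\le2\delta\qquad(0\le t\le\ell).\tag{8}$$

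For $0\le j\le n$, let $\tau_j$ be the first longitude at which $f=(-1)^j(h-2j\delta)$. Induction using (8) shows that these longitudes exist and that $\tau_0>\tau_1>\dots>\tau_n>0$. Since $h-2j\delta>2(n-j)\delta$, Step 2 gives $\tau_j>(n-j)\pi$.

*Step 4: counting.* Fix an integer $k$ with $1\le k<n/2$. For $0\le j\le n-2k$, one has $\tau_j>2k\pi$. Since $\tau_j$ is a first passage, the difference
$$f(\tau_j)-f(\tau_j-2k\pi)$$
has the strict sign $(-1)^j$. Thus $f(\tau)-f(\tau-2k\pi)$ has at least $n-2k$ zeros.

Each zero gives a crossing, and different pairs $(k,\tau)$ give different crossings. Their number is at least
$$\sum_{1\le k<n/2}(n-2k)=\left\lfloor (n-1)^2/4\right\rfloor .\qquad∎$$

For the matching constructions, a *chain of order $m\ge1$* is a path
$$C_\alpha C_\pi\cdots C_\pi L_\beta,\qquad 0\le\alpha\le\pi,\quad 0\le\beta<2\pi,$$
with alternating segments numbered $0,\dots,m$. Let $p_j$ be the point $a$ or $b$ that is fixed during segment $j$. Thus $p_0=a_0$ for even $m$, and $p_0=b_0$ for odd $m$.

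**Lemma 8.** *Suppose $2(m+1)\delta<\pi$. Among segments $0,\dots,m-1$ of a chain, two segments of equal parity contribute at most one crossing, and two of opposite parity contribute none. If $\beta\le\pi$, segment $m$ may be included in this statement. For every $\beta$, the chain has fewer than $(m+1)^2/4$ crossings.*

*Proof.* A half turn about $p_j$ takes $p_{j-1}$ to $p_{j+1}$. Hence the $p_j$ lie on a great circle $\Pi$, at angular positions $2j\delta$. Each half turn is a semicircle with endpoints on $\Pi$, and these semicircles lie on alternate sides of $\Pi$. Segment $0$ is contained in such a semicircle. The same is true of segment $m$ if $\beta\le\pi$.

Circle $j$ meets $\Pi$ at positions congruent to $\pi/2+(2j\pm1)\delta$ modulo $\pi$. Since $2(m+1)\delta<\pi$, nonconsecutive circles have no common point on $\Pi$. They are symmetric about $\Pi$, so they share at most one point on each side. Consecutive circles meet only at their junction. This proves the first two statements.

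For any $\beta$, segment $m$ meets each of the segments $0,\dots,m-2$ at most once. The total number of crossings is therefore at most $\lfloor(m-1)^2/4\rfloor+m-1<(m+1)^2/4$. ∎

*Proof of Theorem 3.* (i) The lower bound is Lemma 7. For the construction, take the chain of order $n$ with $\alpha=\pi/2$ and $\beta=\pi$.

Segment $0$ misses all later circles of even index. Indeed, after a reflection it is an $L$ segment with longitudes in $[0,\pi/2]$ about $a_0$. The later centers have longitude $3\pi/2$, so (4) holds strictly. By Lemma 8, the number of crossings is at most the number of pairs of equal parity in $\{1,\dots,n\}$, which is $\lfloor(n-1)^2/4\rfloor$.

The endpoint is at distance $\pi/2-(2n+1)\delta$ from $p_0$, so its latitude is at least $2n\delta$. Since $d(N_0,p_j)\le(2j+1)\delta$, circle $j$ has latitudes at most $(2j+2)\delta$ if it is an $L$ circle, and at most $2j\delta$ if it is an $R$ circle. Thus every circle before the last has latitudes at most $(2n-2)\delta$.

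Change $\beta$ so that the endpoint moves along the shorter arc to the highest point of the last circle. Its latitude increases during this motion, so no crossing is created. Since $\alpha=\pi/2$,
$$\cos d(N_0,p_n)=\cos\delta\cos2n\delta .$$
The final latitude is therefore $\delta+d(N_0,p_n)>(2n+1)\delta$.

(ii) By reflection, assume that $P$ has latitude $h$. For $x\ge3$, the lower bound follows from Lemma 7 with $n=\lceil x\rceil-2$. For the upper bound, assume $P\in D(a_0,\rho)$, since otherwise $\chi(P)=0$ by Lemma 4. In particular, $x>0$.

As $\alpha$ runs over $[0,\pi]$, the last center $p_m$ of a chain of order $m$ describes a semicircle of radius $2m\delta$ about $p_0$. Measure signed angles from $N_0$ toward $X_0$. The semicircle runs from the angle $(-1)^{m+1}(2m-1)\delta$ to the angle $(-1)^m(2m+1)\delta$. It lies in the hemisphere centered at $T_0$ for odd $m$, and in the opposite hemisphere for even $m$. These semicircles join into a continuous spiral starting at $a_0$.

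The semicircles of orders $\lceil x\rceil$ and $\lceil x\rceil+1$ together meet every meridian from $N_0$. Choose a point $p$ of one of them on the meridian opposite to $P$, or any such point if $P=N_0$. Then
$$h-\delta\le d(N_0,p)<h+5\delta .$$
Since $\pi/2+5\delta<\pi$, it follows that $d(P,p)=\pi/2-h+d(N_0,p)\ge\rho$.

By continuity along the spiral, $P$ lies on the last circle of a chain of order $m\le\lceil x\rceil+1<x+2$. Here $2(m+1)\delta<h+6\delta\le\pi$, so Lemma 8 gives the upper bound. The asymptotic formula follows from $h\le\pi/2$, with equality at a pole, and $1-r=\delta^2/2+O(\delta^4)$. ∎

## IV. Proof for Lemma 6

The proof studies the path on both sides of the time $t$ in polar coordinates about $a(t)$. Three auxiliary lemmas are needed. None of them assumes that the path is simple, and each applies from any initial configuration.

**Lemma 9.** *Let $\delta<\pi/6$. If $X(t)\cdot T(0)>0$ for $0<t<\ell$, then the path avoids $D(a(0),\rho)$ on $[0,\ell]$. In particular, every path avoids its initial left disc for a positive time.*

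*Proof.* It will first be shown that $X(t)\cdot T(s)>0$ whenever $0\le s<t<\ell$. This holds for $s=0$ by assumption. It also holds uniformly for small $t-s>0$, by (1).

If it fails, take the least $t$ for which it fails, and put $Z=X(t)$. Then $Z\cdot T\ge0$ on $[0,t]$, with a zero at some $s\in(0,t)$. Since $Z\cdot N(t)=0$, Lemma 1(i) gives
$$|Z\cdot N(s)|\le\sin2\delta<r .$$
By Lemma 1(ii), $Z\cdot T$ changes sign at $s$, a contradiction.

Lemma 1(i) now gives $d(X(t),a(0))\ge d(X(t),a(t))=\rho$ for $t<\ell$. The case $t=\ell$ follows by continuity. ∎

**Lemma 10.** *Let $\delta<\pi/6$ and $Z=a(0)$. Suppose the path avoids $D(Z,\rho)$ on $[0,\ell]$. Then, on this interval:*

*(i) $d(Z,a)\le4\delta$;*

*(ii) $d(Z,b)\le2\delta$ whenever $Z\cdot T<0$;*

*(iii) $a=Z$ whenever $d(Z,X)=\rho$ and $Z\cdot T=0$.*

*Proof.* Consider the maximal initial interval on which $d(Z,a)<2\rho$. It suffices to prove the statements there. Indeed, $4\delta<2\rho$, so (i) then shows that this interval is all of $[0,\ell]$.

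Let $y=Z\cdot T$, so that $y(0)=0$. At a zero of $y$, write
$$Z=\cos\psi\,X+\sin\psi\,N,\qquad d(Z,a)=|\psi-\rho|<2\rho .$$
The condition $d(Z,X)\ge\rho$ restricts $\psi$ to $[\rho,3\rho)$. In this range, $\cos\psi=\cos\rho$ only for $\psi=\rho$. This proves (iii).

There are two kinds of zeros.

- If $\psi\le\rho+2\delta$, then $Z$ lies between $a$ and $b$, and is within $2\delta$ of both.
- If $\psi>\rho+2\delta$, then $\pi-\rho<\psi<\pi+\rho$. By Lemma 1(ii), $y$ increases strictly through zero.

Every maximal interval on which $y<0$ therefore begins at a zero of the first kind. By Lemma 1(i), $d(Z,b)\le2\delta$ on its closure, and hence $d(Z,a)\le4\delta$ there. This proves (ii).

The zero at time $0$ is of the first kind, so every zero of the second kind ends an interval on which $y<0$. Thus (i) holds wherever $y\le0$. It extends to the intervals where $y>0$, since $d(Z,a)$ is nonincreasing on them. ∎

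**Lemma 11.** *Let $r>\sqrt{7/8}$, and assume the hypotheses of Lemma 10. Then the longitude about $Z$ is strictly increasing on $[0,\ell]$. If $d(Z,X(\ell))=\rho$ and $a(\ell)\ne Z$, its total increase is at least $\pi$.*

*Proof.* By Lemma 10(i) and $Z\cdot X\le\sigma$,
$$r\,Z\cdot N=Z\cdot a-\sigma\,Z\cdot X\ge\cos4\delta-\sigma^2=r^2(8r^2-7)>0 .$$
The first statement follows from (2).

Measured from $X(0)$, the longitudes in $(0,\pi)$ make up the open hemisphere centered at $T(0)$. If the total increase is less than $\pi$, the path lies in this hemisphere on $(0,\ell]$.

By Lemma 10(iii), $Z\cdot T(\ell)\ne0$. The path arrives from outside the disc, so $Z\cdot T(\ell)>0$. A short great circular extension then enters $D(Z,\rho)$ without leaving the hemisphere. This contradicts Lemma 9. ∎

*Proof of Lemma 6.* Let the path be defined on $[0,\ell]$, and let $\Gamma$ be the boundary circle of $D(Z,\rho)$. Both $P$ and $X(t)$ lie on $\Gamma$, and $t>0$.

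If $P\cdot T(t)>0$ or $P=X(t)$, then $P\cdot T>0$ just before $t$. The distance $d(P,a)$ would be nonincreasing there, contrary to the choice of $t$. Hence the longitude of $P$ about $Z$, measured from $X(t)$, lies in $[\pi,2\pi)$.

Let $[t_-,t_+]$ be the largest interval containing $t$ on which the path avoids $D(Z,\rho)$. By Lemma 11, applied forward and backward from $t$, the longitude about $Z$ is strictly increasing on this interval.

On $[t,t_+]$, the longitude increases by at least $\pi$ and the path ends on $\Gamma$. If $t_+=\ell$, this follows from the position of $P$. If $t_+<\ell$, then $X(t_+)\in\Gamma$, and $a(t_+)\ne Z$ by the last statement of Lemma 9. The claim then follows from Lemma 11.

Suppose that $X(t_-)\in\Gamma$ as well. Then $a(t_-)\ne Z$. For $t_->0$ this follows from Lemma 9 applied backward, and for $t_-=0$ it follows from $d(P,a_0)<\rho$. By Lemma 11, the longitude also increases by at least $\pi$ on $[t_-,t]$.

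The subpath on $[t_-,t_+]$ is then a graph $d(Z,X)=g(\tau)$ over an interval $[0,\tau_1]$, with
$$\tau_1\ge2\pi,\qquad g\ge\rho,\qquad g(0)=g(\tau_1)=\rho .$$
The function $g(\tau+2\pi)-g(\tau)$ is nonnegative at $0$ and nonpositive at $\tau_1-2\pi$. It therefore has a zero, which gives a crossing. This contradicts simplicity.

Consequently $X(t_-)\notin\Gamma$. It follows that $t_-=0$ and $d(Z,X_0)>\rho$. Lemma 10, applied backward on $[0,t]$, gives $d(Z,a_0)\le4\delta$. It also gives $d(Z,b_0)\le2\delta$ when $Z\cdot T_0>0$. ∎

## V. Conclusion

The $CG$ and $CC$ paths of [8] attain every location without a crossing for $r\le\sqrt3/2$. Allowing a third segment extends this property to $r\le\sqrt{7/8}$, and no family of admissible paths extends it further. Beyond that radius, the missing locations are exactly $W\cup W'$. As $r\to1$, the worst-case number of unavoidable crossings is asymptotic to $\pi^2/(128(1-r))$.

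The lower bounds hold for all admissible paths, and hence for shortest paths. The constructed paths are not claimed to be shortest. In particular, this article does not determine the largest radius for which all shortest paths are simple; it lies between $\sqrt3/2$ and $\sqrt{7/8}$.
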